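# Meta-analysis of median survival times with many studies: the exact cost of relying on reported confidence intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much information about a pooled median survival time is retained when primary studies report only a Kaplan–Meier median and a Brookmeyer–Crowley confidence interval. Suppose there are $N$ studies with sample sizes of order $n$. When $N/n\to0$, inverse-variance weighting of the reports is as efficient as an analysis of individual participant data. When $N/n\to\infty$, no method is. For $n\ll N\le n^{3/2-\delta}$, we determine the loss exactly, in the minimax sense. For a common median, the reports retain two fifths of the information, and a closed-form cubic correction of the inverse-variance estimator attains this bound. For differences of medians and for random effects models, the fraction is two fifths if the intervals are untransformed, and zero if they use the log or log-minus-log transformation. Reporting one further number, the Greenwood variance at the median, makes the fraction two fifths attainable in every case.

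## 1 Introduction

Systematic reviews of time-to-event outcomes often have only three numbers from each study group: the Kaplan–Meier median and two confidence limits. The limits are usually obtained by the test inversion of Brookmeyer and Crowley [1]. McGrath et al. [2] proved that the width of this interval gives a consistent standard error, and used it for inverse-variance weighting. The method performed well in their simulations with large studies. With small studies, its coverage fell as low as 0.65.

Consistency within a study does not settle what happens after pooling, because random errors average out across studies and systematic errors do not. It is therefore unclear when the method is valid, whether it can be repaired from the published numbers, and how the best repair compares with an analysis of individual participant data (IPD). For a fixed number of studies, likelihood-based summaries are known to lose no information [3].

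In this work, we answer these questions when the number of studies grows. We first find the bias of inverse-variance weighting and remove it using the reports alone, at the cost of multiplying the variance by $5/2$. Our main result is that this cost cannot be avoided by any estimator. We also show that, for differences of medians with log-transformed intervals, no estimator attains even the IPD rate of convergence. Proofs are given in the Supplementary Material.

## 2 Methods

### 2.1 Reported data and standard methods

Consider a group of $n$ individuals with i.i.d. event times and independent i.i.d. censoring times. Times may be any real numbers, so ratios of medians are covered by taking logarithms. Let $\Lambda$ be the cumulative hazard, assumed continuous, $\lambda$ the hazard and $m$ the median. Let $Y$ be an observation time and $y(t)=P(Y\ge t)$.

Let $\hat H$ be minus the logarithm of the Kaplan–Meier estimator. Let $\hat V(t)=\sum 1/\{R(R-1)\}$ be the Greenwood sum over events up to $t$, where $R$ is the number at risk. Fix a critical value $z>0$. The group reports $n$ and the first times $L,\hat m,U$ at which
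$$
\frac{g(\hat H)-g(\log 2)}{g'(\hat H)\,\hat V^{1/2}} \tag{1}
$$
is at least $-z$, $0$ and $z$, respectively. We take (1) to be $-\infty$ before the first event. The transformation $g$ matters through $\gamma=g''(\log2)/g'(\log2)$. We consider the three standard choices:

- untransformed: $g(H)=1-e^{-H}$, with $\gamma=-1$;
- log: $g(H)=H$, with $\gamma=0$;
- log-minus-log: $g(H)=\log H$, with $\gamma=-1/\log2$.

For a constant $K$, we assume the following.

**(A1)** On $[m-1/K,m+1/K]$, $\lambda$ is twice continuously differentiable, $\lambda,|\lambda'|,|\lambda''|\le K$, $\lambda,y\ge 1/K$, and $y$ is $K$-Lipschitz.

**(A2)** There is an interval $\mathcal E$ to the left of $m-1/K$, with $P(Y\in\mathcal E)\ge1/K$, on which $1/K\le P(\text{event}\mid Y=t)\le1-1/K$.

Assumption (A2) requires some censoring before the median. Define
$$
b=\Big(\int_{-\infty}^m\frac{d\Lambda}{y}\Big)^{1/2},\qquad a=\frac1{b^3}\int_{-\infty}^m\frac{d\Lambda}{y^2},\qquad c=\frac1{b\,y(m)},\qquad d=\frac{b\,\lambda'(m)}{\lambda(m)^2}.
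$$
The asymptotic standard error of $\hat m$ is $\sigma=b/\{\lambda(m)\sqrt n\}$. The estimator in [2] is $\hat\sigma=(U-L)/(2z)$.

The meta-analysis has $N$ independent studies, indexed by $i$. Either all have one group or all have two independent groups, indexed by $j$. Each group satisfies (A1) and (A2) and has size $n_{ij}\in[n,Kn]$.

In the *common effect* model, $m_{i1}=\theta$ (one group) or $m_{i1}-m_{i2}=\theta$ (two groups). The distributions are otherwise unrelated. In the *random effects* model, all times in group 1 of each study are further shifted by an independent $\mathrm{Normal}(0,\tau^2)$ variable, with $\tau\ge0$ unknown.

Let $\hat\theta_i$ be $\hat m_{i1}$ or $\hat m_{i1}-\hat m_{i2}$. The inverse-variance estimator is
$$
\hat\theta=\frac{\sum_i w_i\hat\theta_i}{\sum_i w_i},\qquad w_i=\Big(\hat\tau^2+\sum_j\hat\sigma_{ij}^2\Big)^{-1}.
$$
Here $\hat\tau^2$ is the DerSimonian–Laird estimator [4] in the random effects model, and $\hat\tau=\tau=0$ otherwise. Put
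$$
\omega_i^2=\tau^2+\sum_j\sigma_{ij}^2,\qquad \alpha_{ij}=(-1)^{j-1}\sigma_{ij}/\omega_i,\qquad \mathcal I=\sum_i\omega_i^{-2}.
$$
Throughout, $n,N\to\infty$ with $N\le n^{3/2-\delta}$ for a fixed $\delta>0$, and $G$ is a standard normal variable.

### 2.2 A corrected approach

#### 2.2.1 Study level

Let $\hat A=(U+L-2\hat m)/(2z^2)$ measure the asymmetry of the interval. Define
$$
Z=(\hat m-m)/\sigma,\qquad e=\hat\sigma/\sigma-1,\qquad A=\hat A/\sigma,\qquad \varepsilon=n^{-1/2},
$$
$$
\mu=\frac{c-b-d}{2},\qquad \rho=c-d-\frac a2-\frac b4,\qquad \beta=\mu-2\rho=a+\frac32(d-c).
$$

**Proposition 1.** *Assume (A1) and (A2). The event $\{|Z|\le\log n,\ |e|\le1/2\}$ has probability $1-O(n^{-k})$ for every $k$. With expectations restricted to this event, the following hold for every polynomial $P$, with errors that are uniformly $O(\varepsilon^{3/2}\log^C n)$:*
$$
\begin{aligned}
EP(Z)&=EP(G)+\varepsilon\mu\, EP'(G)+\tfrac13\varepsilon(\mu+\rho)EP'''(G),\\
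E[eP(Z)]&=\varepsilon\rho\, EP'(G),\qquad E[e^2P(Z)]=\frac{\varepsilon c}{2z}EP(G),\\
EA&=\varepsilon\{\mu+(1+\gamma)b/2\},\qquad E[Ae]=0.
\end{aligned}
$$

Thus the skewness of $\hat m$ is determined by its bias and its covariance with $\hat\sigma$, whatever the censoring pattern. Skewness can be observed across studies, which is what makes a correction possible.

#### 2.2.2 Meta-analytic level

Let $\hat A_i=\sum_j(-1)^{j-1}(1-w_i\hat\sigma_{ij}^2)\hat A_{ij}$, and define
$$
\tilde\theta=\hat\theta-\frac{\frac12\sum_i w_i^2(\hat\theta_i-\hat\theta)^3+\sum_i w_i\hat A_i}{\sum_i w_i}. \tag{2}
$$
For one group and a common effect, $\hat A_i=0$.

**Proposition 2.** *For fixed $K$, uniformly over the model, $\sum_i w_i/\mathcal I\to1$ in probability and the following hold.*

*(i) $\sqrt{\mathcal I}(\hat\theta-\theta)-\mathcal B_n\xrightarrow{d}\mathrm{Normal}(0,1)$, where*
$$
\mathcal B_n=\mathcal I^{-1/2}\sum_{i,j}\frac{\alpha_{ij}\mu_{ij}-2\alpha_{ij}^3\rho_{ij}}{\omega_i\sqrt{n_{ij}}}=O\big(\sqrt{N/n}\big).
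$$

*(ii) If there is one group and a common effect, or if $\gamma=-1$, then $\sqrt{\mathcal I}(\tilde\theta-\theta)\xrightarrow{d}\mathrm{Normal}(0,5/2)$.*

*(iii) There is an IPD estimator $\check\theta$ with $\sqrt{\mathcal I}(\check\theta-\theta)\xrightarrow{d}\mathrm{Normal}(0,1)$.*

*Remark 1.* The usual interval around $\hat\theta$ has nominal limiting coverage if and only if $\mathcal B_n\to0$. For identical one-group studies with a common effect, $\mathcal B_n=\beta\sqrt{N/n}$. Since $a\le c$ and $c\ge2$, we have $\beta\le-1$ whenever $\lambda'(m)\le0$. In that case the usual interval is valid exactly when $N/n\to0$. The interval $\tilde\theta\pm z\{5/(2\sum_i w_i)\}^{1/2}$ is valid throughout our range.

*Remark 2.* If studies also report $\hat V(\hat m)$, replace $\hat A$ by $\hat A-(1+\gamma)\hat\sigma\hat V(\hat m)^{1/2}/2$. This subtracts $\varepsilon(1+\gamma)b/2$ from $A$, up to the error allowed in Proposition 1. Part (ii) then holds in every design and for every transformation.

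### 2.3 The information in the reported data

Let $\ell$ be a bounded, continuous, even loss that is nondecreasing on $[0,\infty)$. For a given design and type of data, let
$$
\mathcal R_{n,K}=\inf_{\theta^*}\ \sup\ E\,\ell\{\sqrt{\mathcal I}(\theta^*-\theta)\}.
$$
The infimum is over all estimators based on those data, and the supremum is over the model with constant $K$.

We say that the data have *variance factor* $F$ if, for every such $\ell$, both $\liminf_n\mathcal R_{n,K}$ and $\limsup_n\mathcal R_{n,K}$ tend to $E\ell(\sqrt F\,G)$ as $K\to\infty$. For $F=\infty$, this limit is $\sup\ell$.

**Theorem 1.** *IPD have variance factor 1 in every design. The reports $(n_{ij},L_{ij},\hat m_{ij},U_{ij})$ have the following variance factors.*

| Design | $N/n\to0$ | $N/n\to\infty$, untransformed | $N/n\to\infty$, log or log-minus-log |
|---|---|---|---|
| One group, common effect | $1$ | $5/2$ | $5/2$ |
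| Two groups, random effects, or both | $1$ | $5/2$ | $\infty$ |

*The entries $1$ are attained by $\hat\theta$, and the entries $5/2$ by $\tilde\theta$.*

*Moreover, for two groups with a common effect, log-transformed intervals and $N/n\to\infty$, we have $\mathcal R_{n,K}\to\sup\ell$ for every sufficiently large fixed $K$. In this case no estimator based on the reports is uniformly $\sqrt{Nn}$-consistent.*

The constant has a simple explanation. Let $T$ be the studentized median. Changing $\theta$ perturbs the density of a report in the direction $T$. We construct two event and censoring patterns, with the same median, whose reports differ by order $n^{-1/2}$ in the direction $T^3$. When $N\gg n$, a small change in the proportions of these patterns is as visible as the change in $\theta$ that we want to detect. The information left for $\theta$ is the fraction
$$
1-\operatorname{Corr}(G,G^3)^2=1-\frac9{15}=\frac25 .
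$$
Most of the proof consists of showing that neither the asymmetry of the interval nor the discreteness of the Kaplan–Meier curve reveals more.

## 3 Illustration

Take exponential event and censoring times with means 40 and 60, one of the settings in [2]. Then $\mu\approx0.82$, $\beta\approx-2.34$ and $\sigma\approx45.7/\sqrt n$. The leading bias of a pooled common median is $37/n$ with the true weights and $-107/n$ with the estimated weights.

At a mean study size of 525, these biases are $0.07$ and $-0.20$, against simulated values of $0.08$ and $-0.13$ in [2]. At a mean size of 35, they are $1.1$ and $-3.1$, against $1.12$ and $-1.72$. The comparison is rough, since those simulations also use a second censoring distribution and we have dropped higher-order terms. It does explain the change of sign: studies with smaller medians tend to report shorter intervals. In this example, the limit law of (2) has a smaller mean squared error than that of $\hat\theta$ once $N/n>3/(2\beta^2)\approx0.27$.

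## 4 Discussion

### 4.1 Related methods

Standard errors based on interval widths were justified by Ozturk and Balakrishnan [5] without censoring and in [2] with censoring. Okuda et al. [6] avoid them by weighting by sample size, with asymptotics for fixed $N$. Lin and Zeng [3] and Chen et al. [7] compare likelihood-based summaries with IPD.

The accumulation of bias over studies is an incidental parameter problem [8]. For smooth M-estimators, Gu and Chen [9] show that estimated weights are efficient when $N=o(n)$. They reach $N=o(n^2)$ by debiasing and splitting the sample within each site. Their approach needs new computations on the individual data, and our proof of Proposition 2(iii) uses the same splitting idea.

Second-order expansions are available for studentized quantiles [10], quantile regression [11] and the Kaplan–Meier estimator at a fixed time [12]. The relation between bias and skewness in Proposition 1 is an analogue of the equality of the bias and acceleration constants in Efron [13]. Asymmetric error bars have been used to correct weighted averages in physics [14]. We know of no earlier sharp efficiency bound for reported medians and intervals.

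### 4.2 Limitations and future work

The results are asymptotic, and we have not simulated (2). The variance factors are worst-case values, so smaller models may allow more. The lower bounds need no upper restriction on $N$, but we prove attainment only for $N\le n^{3/2-\delta}$. We do not determine the minimax risk when $N/n$ has a finite positive limit. Assumption (A2) excludes uncensored data. Finally, (2) would mistake skewed random effects for bias, and it does not address random effects that are related to study precision.

### 4.3 Conclusions and recommendations

Inverse-variance weighting is adequate when studies are few relative to their size. Otherwise, (2) restores validity at the smallest possible worst-case cost in the cases covered by Proposition 2(ii). Primary studies can make it available in every design by reporting an untransformed interval or the Greenwood variance at the median.

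# Supplementary Material

## S1 Preliminaries

An event is *negligible* if its probability is $O(n^{-k})$ for all $k$. We write $X=\tilde O(r)$ if $|X|\le r\log^Cn$ off a negligible event, uniformly for fixed $K$. Negligible events can be ignored in expectations of variables whose second moments grow at most polynomially.

Measure time by $s=\Lambda(t)$, up to $\Lambda(m+1/K)$. The event hazard is then 1 and the median is $s^*=\log2$. Let $M$ be the counting process martingale [15], $v(s)=\int_0^s1/y$, and $y_*=y(s^*)=1/(bc)$. In integrands we replace $1/R$ by $1/\max(R,n/2K)$, which changes nothing off a negligible event. Put
$$
B(s)=-\frac1{\varepsilon b}\int_0^s\frac{dM}R,\qquad B^\circ(s)=-\frac\varepsilon b\int_0^s\frac{dM}y,
$$
$$
W_1(s)=-\frac{\varepsilon}{b^2}\int_0^s\frac{R-ny}{y^2},\qquad W_2(s)=W_1(s)+\frac\varepsilon{b^2}\int_0^s\frac{dM}{y^2}.
$$
A *linear statistic* is $\varepsilon$ times the sum, over individuals, of a bounded centered function of the observation. Examples are $B^\circ(s)$, $W_1(s)$ and $W_2(s)$.

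The Dvoretzky–Kiefer–Wolfowitz inequality gives $R=ny+\tilde O(\sqrt n)$. Together with Bernstein's inequality for martingales and $-\log(1-1/R)=1/R+1/(2R^2)+O(R^{-3})$, this gives, uniformly in $s$,
$$
\begin{aligned}
\hat H&=s-\varepsilon bB+\varepsilon^2v/2+\tilde O(\varepsilon^3),& B&=B^\circ+\tilde O(\varepsilon),\\
\langle B\rangle&=v/b^2+\varepsilon W_1+\tilde O(\varepsilon^2),& n\hat V/b^2&=v/b^2+\varepsilon W_2+\tilde O(\varepsilon^2).
\end{aligned}\tag{S1}
$$
The increments of $B,W_1,W_2$ over intervals of length $h$ are uniformly $\tilde O(h^{1/2}+\varepsilon)$. For $s\le s'$, we have $\operatorname{Cov}\{R(s),B^\circ(s')\}=n\varepsilon y(s)v(s)/b$. Hence, at $s^*$,
$$
\operatorname{Cov}(W_1,B^\circ)=-b/2,\qquad \operatorname{Cov}(W_2,B^\circ)=-a-b/2. \tag{S2}
$$

For $u\in\{-z,0,z\}$, let $t_u$ be the first time that (1) is at least $u$. Off a negligible event, $\hat V\le C\hat H/n$. So (1) is at most $-C^{-1}(n\hat H)^{1/2}\log(s^*/\hat H)$ while $1/n\le\hat H\le s^*$. With (S1), this gives $t_u=s^*+\tilde O(\varepsilon)$.

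Near $s^*$, the statistic (1) is at least $u$ exactly when $\hat H\ge h_u(\hat V)$. Here $h_u$ is smooth in $\sqrt V$, and
$$
h_u(V)=s^*+u\sqrt V+\gamma u^2V/2+O(V^{3/2}).
$$
Define the *overshoots*
$$
o_u=ny_*\{\hat H(t_u)-h_u(\hat V(t_u))\}\in[0,\,1+\tilde O(\varepsilon)]. \tag{S3}
$$

The first lemma is a martingale Edgeworth expansion in the spirit of Mykland [16].

**Lemma 1.** *Fix $s$, and put $\varsigma^2=v(s)/b^2$ and $a_s=b^{-3}\int_0^sy^{-2}$. Let $t=s+\tilde O(\varepsilon)$ be a stopping time with $\langle B\rangle(t)=\varsigma^2+\varepsilon W+\tilde O(\varepsilon^{3/2})$, where $W$ is a linear statistic. Let $\zeta$ be complex with $|\zeta|\le C\sqrt{\log n}$, and put $q=\exp\{\varsigma^2(\operatorname{Re}\zeta)^2/2\}$.*

*(a) For a polynomial $P$ in a vector $\mathbf W$ of linear statistics, $E[e^{\zeta B(t)}P(\mathbf W)]$ is within $\tilde O(\varepsilon^{1/2})q$ of its value for a centered Gaussian vector with the covariance of $(B^\circ(s),\mathbf W)$.*

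*(b) $Ee^{\zeta B(t)}=e^{\varsigma^2\zeta^2/2}\big[1+\varepsilon\zeta^3\{3\operatorname{Cov}(W,B^\circ(s))-a_s\}/6\big]+\tilde O(\varepsilon^{3/2})q$.*

*Proof.* The bracket of $B$ is bounded and its jumps are $O(\varepsilon)$. So the exponentials below have polynomially bounded second moments.

For (a), replace $B(t)$ by $B^\circ(s)$, at relative cost $\tilde O(\varepsilon^{1/2})$. The joint cumulant generating function of $(B^\circ(s),\mathbf W)$ is quadratic up to $\tilde O(\varepsilon)$. Differentiate in the arguments of $\mathbf W$ by Cauchy's formula, on circles of radius $1/\log n$.

For (b), apply optional stopping to the exponential martingale of $\zeta B$ and expand its compensator. This gives
$$
1=E\exp\{\zeta B(t)-\zeta^2(\varsigma^2+\varepsilon W)/2+\varepsilon\zeta^3a_s/6+\tilde O(\varepsilon^{3/2})\}.
$$
Expand in $\varepsilon$ and apply (a) to the terms of order $\varepsilon$. ∎

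**Lemma 2.** *There is a σ-field $\mathcal F$ with two properties. Every linear statistic is within $\tilde O(n^{-1/3})$ of an $\mathcal F$-measurable variable. Given $\mathcal F$, each $o_u$ is within Kolmogorov distance $\tilde O(n^{-1/3})$ of the uniform law on $(0,1)$.*

*Proof.* Let $p=\lfloor n^{1/3}\rfloor$. Off a negligible event, we can select $p$ observations in $\mathcal E$ whose risk set sizes $R_1>\dots>R_p$ are equally spaced, with step of order $n/p$. Let $\mathcal F$ be generated by all observation times and the event indicators of the other observations. Given $\mathcal F$, the selected indicators $\delta_k$ are independent, with means in $[1/K,1-1/K]$. Hoeffding's inequality gives the first claim, since $\varepsilon\sqrt p\le n^{-1/3}$.

Put $x_k=-ny_*\log(1-1/R_k)$ and $\Theta=\sum_kx_k\{\delta_k-E(\delta_k\mid\mathcal F)\}=\tilde O(\sqrt p)$. The numbers $lx_1,\dots,lx_p$ are increasing, with gaps of order $l/p$. So, for a small constant $c_0>0$ and all integers $1\le l\le c_0p$, at least half of them are at distance at least $c_0$ from the integers. Hence $|E(e^{2\pi il\Theta}\mid\mathcal F)|\le e^{-p/C}$.

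The Erdős–Turán inequality [17] bounds the discrepancy of $\Theta$ modulo 1 by $C\{1/k+\sum_{l\le k}|Ee^{2\pi il\Theta}|/l\}$, for any $k$. The conditional discrepancy is therefore $O(1/p)$.

Let $H',V'$ be the conditional means of $\hat H,\hat V$ given $\mathcal F$, and let $J=ny_*\{H'-h_u(V')\}$. Within $\tilde O(\varepsilon)$ of $s^*$, the process $J$ increases by $1+\tilde O(\varepsilon)$ at each event, and
$$
ny_*\{\hat H-h_u(\hat V)\}=J+\Theta+\tilde O(\varepsilon\sqrt p).
$$
There are $\tilde O(\sqrt p)$ events between $t_u$ and the time at which $J$ crosses zero. Thus, modulo 1, $o_u$ equals $\Theta$ plus an $\mathcal F$-measurable variable plus $\tilde O(n^{-1/3})$. With (S3), this proves the second claim. ∎

## S2 Proof of Proposition 1

In this section, equalities hold up to $\tilde O(\varepsilon^{3/2})$. Let $X_u=B(t_u)$, $X=X_0$ and $W_k=W_k(s^*)$. Let $Z_u=\{\Lambda^{-1}(t_u)-m\}/\sigma$.

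By (A1), $\{\Lambda^{-1}(s^*+\varepsilon bx)-m\}/\sigma=x-\varepsilon dx^2/2$ for $x=\tilde O(1)$. By (S1), $n\hat V(t_u)/b^2=1+\varepsilon\{W_2+c(X+u)\}$. Substituting these and (S1) into (S3) gives
$$
Z_u=X_u+u+\frac\varepsilon2\big\{uW_2+cu(X+u)+\gamma bu^2+2co_u-b-d(X+u)^2\big\}.
$$
With $D_1=X-X_{-z}$ and $D_2=X_z-X$, it follows that
$$
\begin{aligned}
Z&=X+\varepsilon(co_0-b/2-dX^2/2),\\
e&=\frac{D_1+D_2}{2z}+\varepsilon\Big\{\frac{W_2}2+\Big(\frac c2-d\Big)X+\frac{c(o_z-o_{-z})}{2z}\Big\},\\
A&=\frac{D_2-D_1}{2z^2}+\varepsilon\Big\{\frac{c+\gamma b-d}2+\frac{c(o_z+o_{-z}-2o_0)}{2z^2}\Big\}.
\end{aligned}
$$
In particular, $e$, $A$ and $Z-B^\circ(s^*)$ are $\tilde O(\varepsilon^{1/2})$. This gives the probability statement. By Lemma 2, each $o_u$ may be replaced by $1/2$ in the expectations that follow.

We have $\langle B\rangle(t_0)=1+\varepsilon\{W_1+cB^\circ(s^*)\}$. Lemma 1(b), (S2) and Cauchy's formula give
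$$
EP(X)=EP(G)+\varepsilon(3c-a-3b/2)EP'''(G)/6.
$$
The expansion of $EP(Z)$ follows from $E[G^2P'(G)]=EP'(G)+EP'''(G)$ and the identity $3c-3d-a-3b/2=2(\mu+\rho)$.

The variables $D_1,D_2$ are successive martingale increments. Each is $\tilde O(\varepsilon^{1/2})$ and has bracket increment $\varepsilon cz$. Expanding $P(X)$ around $X_{-z}$ gives
$$
E[(D_1+D_2)P(X)]=\varepsilon cz\,EP'(G),\qquad E[(D_1+D_2)^2P(X)]=2\varepsilon cz\,EP(G).
$$
Also, $E(D_2-D_1)=E(D_2^2-D_1^2)=0$. By Lemma 1(a) and (S2), $\varepsilon E[W_2P(X)]=-\varepsilon(a+b/2)EP'(G)$. The coefficient of $\varepsilon EP'(G)$ in $E[eP(Z)]$ is therefore
$$
c/2-(a+b/2)/2+(c/2-d)=\rho .
$$
The remaining three formulas follow from the same displays. ∎

## S3 Proof of Proposition 2

Restrict each summand to the events in Proposition 1, all of which occur with probability tending to one. Put $\omega^2=\tau^2+1/n$ and $\delta_n=N^{-1/2}+\varepsilon^{1/2}\log^Cn$. Each $\omega_i$ is of order $\omega$. The bound on $N$ gives
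$$
(1+\sqrt N\varepsilon)\delta_n\to0,\qquad \sqrt N\delta_n^3\to0. \tag{S4}
$$

**Known $\tau$.** Fix a study and drop $i$. Let $Z=(\hat\theta_i-\theta)/\omega_i$ and $\varepsilon_j=n_{ij}^{-1/2}$. The normalized weight is
$$
\bar w=w_i\omega_i^2=\Big\{1+\sum_j\alpha_j^2(2e_j+e_j^2)\Big\}^{-1}.
$$
Thus $\bar w^k$ equals $1-2k\sum_j\alpha_j^2e_j$, plus a quadratic form in the $e_j$, plus $\tilde O(\varepsilon^{3/2})$. By Proposition 1 and independence, the quadratic form times an odd power of $Z$ has mean $\tilde O(\varepsilon^{3/2})$. Up to this error,
$$
\begin{aligned}
E[\bar wZ]&=\textstyle\sum_j\varepsilon_j(\alpha_j\mu_j-2\alpha_j^3\rho_j),\\
E[\bar w^2Z^3]&=\textstyle\sum_j\varepsilon_j(3\alpha_j\mu_j+2\alpha_j^3\mu_j-10\alpha_j^3\rho_j),\\
E[\bar w\hat A_i/\omega_i]&=\textstyle\sum_j\varepsilon_j(\alpha_j-\alpha_j^3)\{\mu_j+(1+\gamma)b_j/2\}.
\end{aligned}
$$
Since $\sum_i w_i/\mathcal I=1+\tilde O(\varepsilon^{1/2})$, the first line, Lyapunov's theorem and (S4) give (i).

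Next, $\psi_i=(5\bar wZ-\bar w^2Z^3)/2-\bar w\hat A_i/\omega_i$ has mean
$$
-\frac{1+\gamma}2\sum_j\varepsilon_j(\alpha_j-\alpha_j^3)b_j+\tilde O(\varepsilon^{3/2}).
$$
The leading term vanishes in the cases in (ii). The variance of $\psi_i$ tends to $E(5G-G^3)^2/4=5/2$.

Expand the cube in (2) in powers of $\hat\theta-\theta=\omega\,O_p(\varepsilon+N^{-1/2})$, using
$$
\frac{\sum_i w_i^2(\hat\theta_i-\theta)^2}{\sum_i w_i}=1+O_p(\delta_n),\qquad \frac{\sum_i w_i^2(\hat\theta_i-\theta)}{\sum_i w_i}=O_p(\delta_n/\omega).
$$
By (S4), $\sqrt{\mathcal I}(\tilde\theta-\theta)=\mathcal I^{-1/2}\sum_i\psi_i/\omega_i+o_p(1)$. This proves (ii).

For (iii), compute the weights from a fraction $1/\log n$ of each group. From the remaining individuals, compute $\hat m-\hat A$ using the untransformed interval. By Proposition 1, its standardized bias is $\tilde O(\varepsilon^{3/2})$ and its variance is $\sigma^2(1+o(1))$. Pool these estimates, and apply Lyapunov's theorem given the weights.

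**Unknown $\tau$.** Let $\hat\sigma_i^2=\sum_j\hat\sigma_{ij}^2$, and let $p_i\propto\hat\sigma_i^{-2}$ sum to one. Then $\hat\tau^2$ is the positive part of
$$
\frac{\sum_i p_i(\hat\theta_i-\sum_k p_k\hat\theta_k)^2-(N-1)/\sum_i\hat\sigma_i^{-2}}{1-\sum_i p_i^2}.
$$
Chebyshev's inequality and $e_{ij}=\tilde O(\varepsilon^{1/2})$ give $x=(\hat\tau^2-\tau^2)/\omega^2=O_p(\delta_n)$.

View each normalized sum above as a function of $x$. Its first two derivatives at zero are $O_p(1+\sqrt N\varepsilon)$. Indeed, their summands are smooth functions of the $e_{ij}$ multiplied by $Z$, $Z^3$ or $A_{ij}$, so they have mean $O(\varepsilon)$ and bounded variance. The third derivative is $O_p(\sqrt N)$, uniformly near zero. By (S4), estimating $\tau$ changes each sum by $o_p(1)$. It changes each weight by a factor $1+O_p(\delta_n)$, which the preceding arguments allow. ∎

## S4 Proof of Theorem 1

Proposition 2 gives all the upper bounds. For the lower bounds, all groups have size $n$.

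### S4.1 Two types of group

Let $s_1=s^*/2$. Censor each individual at $s=0$ with probability $1-p$, at rate $\nu>0$ on $(0,s_1)$, and not afterwards. With $f(s)=y_*/y(s)=\exp\{s-s^*-\nu(s_1-s)_+\}$,
$$
\frac bc=\int_0^{s^*}f,\qquad \frac ac=\int_0^{s^*}f^2\Big/\int_0^{s^*}f .
$$
For $f(s)=e^{s-s^*}1\{s>s'\}$, these ratios are $1-e^{s'-s^*}$ and $(1+e^{s'-s^*})/2$. Hence $(2a+b)/c\to2$ both as $\nu\to0$ and as $\nu\to\infty$. By continuity, this ratio takes the same value at two distinct rates $\nu_0,\nu_1$.

The ratio $b/c$ is strictly decreasing in $\nu$, and $c\propto p^{-1/2}$. We can therefore choose $p_0,p_1<1$ so that
$$
\Delta c=0,\qquad \Delta(2a+b)=0,\qquad \Delta b\ne0,
$$
where $\Delta$ denotes the value for type $\iota=1$ minus the value for type $\iota=0$.

Given a median $m$ and a log-scale $x$, let the survival function $S$ equal $1/2-q$ at time
$$
m+\frac{2e^x}{b}\,\frac{q}{1+\kappa q},\qquad \kappa=\frac cb+\gamma-1, \tag{S5}
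$$
for $q$ near zero. Extend this map smoothly and increasingly to $[-1/2,1/2]$. Then $\sigma=\varepsilon e^x$ and $d=b(1+\kappa)=c+\gamma b$. Consequently,
$$
\Delta\mu=-\frac{1+\gamma}2\Delta b,\qquad \Delta\rho=-\gamma\Delta b,\qquad \Delta\beta=\frac{3\gamma-1}2\Delta b\ne0. \tag{S6}
$$

Let $\bar k=z/(\varepsilon c)$, which is the same for both types. We finally perturb $p_\iota$ at random, by $O(\varepsilon)$, so that $z/(\varepsilon c)$ becomes $\bar k+\upsilon+j_\iota$. Here $\upsilon$ is uniform on $(0,1)$, and the constant $j_\iota$ is chosen below. We use the perturbed constants in (S5). All constants change by $O(\varepsilon)$.

### S4.2 The distribution of a report

Let $\chi(x)=\exp\{-1/(1-x^2)\}1\{|x|<1\}$. A *bump* is a density of the form $\pi(x)=f(x)\chi\{(x-x_0)/Q\}$, with $f$ smooth and positive. If $x$ is drawn from a bump, both types satisfy (A1) and (A2) for large $K$.

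For known $m$, the report is equivalent to
$$
T=\frac{(L+U)/2-m}{\hat\sigma},\qquad \hat x=\log\frac{\hat\sigma}\varepsilon,\qquad \eta=\log\frac{U-\hat m}{\hat m-L}.
$$
The *reference law* has density $\phi(T)\pi(\hat x)\bar f(\eta)$. Here $\phi$ is the standard normal density and $\bar f(\eta)\propto\cosh(\eta/2)^{-2\bar k}$. Put $\xi=\eta(\bar k/2)^{1/2}$ and $H_3(T)=T^3-3T$.

Let $\mathcal D$ be the region where $|T|\le3\sqrt{\log n}$, $|\xi|\le\log n$, and $\hat x$ lies at least $\log^{-2}n$ inside the support of $\pi$.

**Lemma 3.** *Let $x\sim\pi$, and let $\iota$ be an independent fair coin. The law of the report is within $o(1)$ of the reference law in total variation, and their density ratio tends to one uniformly on $\mathcal D$, apart from a measure of negligible mass. For every smooth function $u$,*
$$
E[(2\iota-1)u(x)\mid\text{report}]=\frac\varepsilon2\,1_{\mathcal D}\Big[\frac{\Delta\beta}3uH_3(T)+\Big\{(\Delta\beta+\Delta\rho)u-\Delta\rho\frac{(u\pi)'}\pi\Big\}T\Big]+o_{L^2}(\varepsilon),
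$$
*where $u$ and $\pi$ on the right are evaluated at $\hat x$.*

*Proof.* Fix the type. We expand the density on $\mathcal D$, discarding measures of negligible mass.

**Step 1: conditioning.** Let $\mathcal H$ be generated by $\upsilon$ and the data up to $s_1$ on the $s$ scale. Put $X=B(s_1)$. Let $n_1$ and $r_u$ be the numbers at risk just after $s_1$ and $t_u$. Since there is no later censoring,
$$
\hat H(t_u)=\hat H(s_1)+\log(n_1/r_u),\qquad \hat V(t_u)=\hat V(s_1)+1/r_u-1/n_1. \tag{S7}
$$
So $r_u$ and $o_u$ are $\mathcal H$-measurable. Let $k_1=r_{-z}-r_0$ and $k_2=r_0-r_z$. By the properties of uniform order statistics, the following are independent given $\mathcal H$:
$$
\begin{aligned}
Y_1&=e^{s_1}S(L)\sim\mathrm{Beta}(r_{-z}+1,\ n_1-r_{-z}),\\
Y_2&=1-S(U)/S(L)\sim\mathrm{Beta}(k_1+k_2,\ r_z+1),\\
Y_3&=\{S(L)-S(\hat m)\}/\{S(L)-S(U)\}\sim\mathrm{Beta}(k_1,k_2).
\end{aligned}
$$

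Below, $\mathcal P$ denotes a polynomial in the location variable under discussion, in linear statistics of the data up to $s_1$, and in the overshoots. It is affine in the overshoots, its coefficients depend only on the type, and it may change at each occurrence.

By (S1), (S3) and (S7), the ratios $r_u/(ny_*)$ and $n\hat V(t_u)/b^2$ have the form $1+\varepsilon\mathcal P+\tilde O(\varepsilon^2)$. Also,
$$
\hat H(t_u)-\hat H(t_0)=u\hat V(t_0)^{1/2}+\tfrac12\varepsilon^2u^2(bc+\gamma b^2)+\frac{o_u-o_0}{ny_*}+\tilde O(\varepsilon^3).
$$
Put $k^*=zr_0\hat V(t_0)^{1/2}$ and $c'=\kappa z^2b/(2c)$. Exponentiating gives, up to $\tilde O(\varepsilon)$,
$$
k_1=k^*-c'+o_0-o_{-z},\qquad k_2=k^*+c'+o_z-o_0,\qquad k^*=\bar k+\upsilon+j_\iota+W_*, \tag{S8}
$$
where $W_*$ is a linear statistic of the data up to $s_1$.

By the formula for $\operatorname{Cov}(R,B^\circ)$, the linear part of $r_0=n_1\exp\{\hat H(s_1)-\hat H(t_0)\}$ is uncorrelated with $B^\circ(s_1)$. The linear part of $n\hat V(t_0)/b^2$ is $\varepsilon(W_2+cB^\circ)(s^*)$. Since $B^\circ$ is a martingale, (S2) gives
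$$
\operatorname{Cov}\{W_*,B^\circ(s_1)\}=\frac z{2c}\Big(c-a-\frac b2\Big)+o(1). \tag{S9}
$$
The limit is the same for both types.

**Step 2: location and width.** Let $\phi_*$ be the centered normal density with variance $1-v(s_1)/b^2>0$. Apply Stirling's formula to the density of $-\log Y_1$ around $\log(n_1/r_{-z})$, and use (S7) and (S5). Given $\mathcal H$, the variable $Z_L=(L-m)/\sigma$ then has density
$$
\phi_*(Z_L+z-X)\{1+\varepsilon\mathcal P+\tilde O(\varepsilon^2)\}\quad\text{for } Z_L=\tilde O(1).
$$

Let $e_0=\log\{Y_2/E(Y_2\mid\mathcal H)\}=\tilde O(\varepsilon^{1/2})$. Its first two conditional moments are constant multiples of $\varepsilon$, up to $\tilde O(\varepsilon^{3/2})$. Write $q_L=1/2-S(L)$ and $q_U=1/2-S(U)$. By (S5),
$$
\Gamma:=\log\frac{\hat\sigma}\sigma=\log\frac{S(L)Y_2}{z\varepsilon b(1+\kappa q_L)(1+\kappa q_U)}=e_0+\varepsilon\mathcal P+\tilde O(\varepsilon^{3/2}).
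$$
The derivative of the remainder with respect to $Z_L$ obeys the same bound.

Now $T=z+Z_Le^{-\Gamma}$ and $\hat x=x+\Gamma$. On $\mathcal D$, the derivatives of $\log\pi$ are $\tilde O(1)$. A change of variables and Taylor's theorem give the density of $(T,\hat x)$, given $(\mathcal H,Y_2)$, as
$$
\phi_*(T-X)\Big\{\pi+\sum_{l=0}^2\pi^{(l)}\,(e_0\mathcal P+e_0^2\mathcal P+\varepsilon\mathcal P)+\tilde O(\varepsilon^{3/2})\pi\Big\}. \tag{S10}
$$

**Step 3: asymmetry.** By (S5), $\eta=\log\{(1-Y_3)/Y_3\}+\eta_0$, where
$$
\eta_0=\log\frac{1+\kappa q_L}{1+\kappa q_U}=-\kappa z\varepsilon b(1+e_0)+\tilde O(\varepsilon^2).
$$
Given $(\mathcal H,Y_1,Y_2,x)$, the density of $\eta$ is proportional to
$$
e^{(k_2-k_1)\eta/2}\cosh\{(\eta-\eta_0)/2\}^{-(k_1+k_2)}.
$$
For $|\xi|\le\log n$, its log ratio to $\bar f$ is a constant plus $D\eta/2-D'\eta^2/8+\tilde O(\varepsilon^{3/2})$. Here $D'=k_1+k_2-2\bar k=\tilde O(1)$ and, by (S8),
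$$
D=k_2-k_1+\bar k\eta_0=\Omega-2c'e_0+\tilde O(\varepsilon),\qquad \Omega=o_z+o_{-z}-2o_0 .
$$
Both laws put negligible mass on $|\xi|>\log n$. After normalization, the conditional density is
$$
\bar f(\eta)\Big\{1+\frac{D\xi}{(2\bar k)^{1/2}}+\frac{(D^2-D')(\xi^2-1)}{4\bar k}+\tilde O(\varepsilon^{3/2})\Big\}. \tag{S11}
$$

**Step 4: averaging.** Multiply (S10) by (S11) and average over $Y_2$. The density of the report given $\mathcal H$ is $\phi_*(T-X)\bar f(\eta)$ times
$$
\pi\Big\{1+\frac{\Omega\xi}{(2\bar k)^{1/2}}+\frac{(\Omega^2-D')(\xi^2-1)}{4\bar k}+\tilde O(\varepsilon^{3/2})\Big\}+\varepsilon\sum_{l=0}^2\pi^{(l)}\mathcal P . \tag{S12}
$$

Apply Lemma 2, given $\upsilon$, to the terms containing overshoots. The factor $\phi_*(T-X)$ is $\mathcal F$-measurable up to relative error $\tilde O(n^{-1/3})$. So the term in $\Omega\xi$ has relative size $\tilde O(\varepsilon^{1/2}n^{-1/3})=o(\varepsilon)$ after averaging. In $\mathcal P$ and $D'$, each overshoot may be replaced by $1/2$.

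Since $k_1,k_2$ are integers, (S8) gives $o_{\pm z}\equiv o_0\mp k^*-c'+\tilde O(\varepsilon)$ modulo 1. Hence $\Omega^2$ may be replaced by $\Psi(k^*)$, where
$$
\Psi(k)=\int_0^1\big(\{o-k-c'\}+\{o+k-c'\}-2o\big)^2do
$$
and the braces denote fractional parts. The function $\Psi$ is Lipschitz, with period 1.

To average over $X$, let $\varsigma^2=v(s_1)/b^2$ and write
$$
\phi_*(T-X)=\frac1{2\pi}\int\exp\{\zeta(X-T)+(1-\varsigma^2)\zeta^2/2\}\,dt,\qquad \zeta=T+it .
$$
The range $|t|>C\sqrt{\log n}$ contributes $O(\varepsilon^2)\phi(T)$ to the expectation if $C$ is large. Lemma 1 applies on the remaining range. Uniformly on $\mathcal D$, it gives
$$
E\phi_*(T-X)=\phi(T)\{1+\varepsilon P(T)+\tilde O(\varepsilon^{3/2})\},\qquad E[\phi_*(T-X)\mathcal P]=\phi(T)\{\bar P(T)+\tilde O(\varepsilon^{1/2})\},
$$
for polynomials $P,\bar P$ that do not depend on $n$. When $\mathcal P=W_*$, the polynomial $\bar P(T)$ is $T$ times the limit in (S9).

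Given $\upsilon$, the pair $(X,W_*)$ has a Gaussian limit that does not depend on $\upsilon$. Averaging over $\upsilon$ therefore gives
$$
E[\phi_*(T-X)\Psi(k^*)]/\phi(T)\to\int_0^1\Psi
$$
for each $T$. This ratio is bounded on $\mathcal D$, so the convergence also holds in $L^2$ under the reference law.

Choose $j_\iota=(\int_0^1\Psi-1)/2$. Then $\Omega^2-D'$ averages to a multiple of $T$, and by (S9) this multiple is the same for both types. The densities $f_0,f_1$ of the two types therefore satisfy
$$
f_1-f_0=\varepsilon\,\phi(T)\bar f(\eta)\Big\{\sum_{l=0}^2\pi^{(l)}(\hat x)P_l(T)+\pi(\hat x)\,r_n\Big\}\quad\text{on }\mathcal D. \tag{S13}
$$
The polynomials $P_l$ do not depend on $n$ or $\pi$, and $r_n\to0$ in $L^2$ under the reference law. The same calculation shows that each $f_\iota$ equals the reference density times $1+\tilde O(\varepsilon)$ on $\mathcal D$.

Since $T=B^\circ(s^*)+\tilde O(\varepsilon^{1/2})$, Bernstein's inequality gives $P(|T|>3\sqrt{\log n})=O(n^{-4})$. The other two conditions defining $\mathcal D$ fail with negligible probability. Thus $P(\mathcal D^c)=O(n^{-4})$.

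**Step 5: identifying the polynomials.** For real $k$ and a polynomial $P$, we compute the difference between the types in $E[e^{k\hat x}P\{(\hat m-m)/\hat\sigma\}]$ in two ways. In both, we divide by $\varepsilon\int e^{kx}\pi(x)\,dx$ and let $n\to\infty$.

On $\mathcal D$, $(\hat m-m)/\hat\sigma=T+\tilde O(\varepsilon^{1/2})$. So (S13) gives the limit $\sum_l(-k)^lE[P(G)P_l(G)]$.

Alternatively, expand $(1+e)^kP\{Z/(1+e)\}$ to second order in $e$ and apply Proposition 1. The second-order terms cancel because $\Delta c=0$. The limit is
$$
(\Delta\beta+\Delta\rho+k\Delta\rho)\,EP'(G)+\tfrac13\Delta\beta\,EP'''(G).
$$
Comparing the two expressions gives
$$
P_0=(\Delta\beta+\Delta\rho)T+\tfrac13\Delta\beta H_3,\qquad P_1=-\Delta\rho\, T,\qquad P_2=0 .
$$

The function $u\pi$ is a linear combination of two bumps with the same support. So (S13) also holds with $u\pi$ in place of $\pi$ in the sum. Dividing by $f_0+f_1$ gives the stated conditional expectation. Since $(2\iota-1)u(x)$ is bounded, the discarded mass and $\mathcal D^c$ contribute $o(\varepsilon)$ in $L^2$. ∎

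### S4.3 The lower bounds

**A one-parameter submodel.** Generate the studies independently. In each group, draw a type $\iota_j$ and a log-scale $x_j\sim\pi_j$ independently, as in Lemma 3. Let $\pi=\prod_j\pi_j$. For two groups, draw $m_2$ uniformly from a fixed interval. Take $\tau=0$ or $\tau=\varepsilon$. Write a study's total standard deviation as $\omega_i=\varepsilon e^x$, and put $J=Ee^{-2x}$. Then $\mathcal I/(NnJ)\to1$ in probability.

For real $h$, make two changes to this distribution.

First, increase the median of group 1 by $t=h/\sqrt{NnJ}$. To do so, multiply its hazard by $1-t'\psi(\Lambda)$. Here $\psi$ is a smooth, compactly supported approximation in $L^2(y\,ds)$ to $1\{s\le s^*\}/y(s)$, and
$$
t'=\{\Lambda(m+t)-s^*\}\Big/\int_0^{\Lambda(m+t)}\psi .
$$
The likelihood ratio of the individual data is $1+t\mathcal S+O_{L^2}(1/N)$, with $\mathcal S=-\lambda(m)\int\psi\,dM/\int_0^{s^*}\psi$. By the choice of $\psi$, we can make $\varepsilon\mathcal S$ arbitrarily close in $L^2$ to $e^{-x_1}B^\circ(s^*)$, and hence to $e^{-\hat x_1}T_11_{\mathcal D}$.

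Second, multiply the probabilities of the types by
$$
1-\frac{2h}{\varepsilon\sqrt{NJ}}\sum_j(2\iota_j-1)u_j ,
$$
where each $u_j$ is a finite sum of products of smooth functions of the log-scales. If $N/n\to\infty$, this factor tends to one uniformly. If $N/n\to0$, we take $u_j=0$.

For large $K$ and $n$, the resulting law is a mixture of laws in the model, all with parameter $\theta+t$. We still have $\mathcal I/(NnJ)\to1$.

**Its information.** The likelihood ratio of a study's reports is the conditional expectation of the product of the two factors. It equals $1+hN^{-1/2}\{\dot\ell_n+o_{L^2}(1)\}$, where $\dot\ell_n$ is centered. By Lemma 3, $\dot\ell_n$ is uniformly square integrable. So the $N$ studies are locally asymptotically normal along any subsequence on which $E\dot\ell_n^2$ converges.

To compute this limit, condition first on the reports and the true medians. Put
$$
D_j=(\Delta\beta+\Delta\rho)u_j-\Delta\rho\,\partial_j(u_j\pi)/\pi .
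$$
Apply Lemma 3 to each group. Up to an arbitrarily small error, $\sqrt J\,\dot\ell_n$ is the conditional expectation, given the reports, of
$$
e^{-\hat x_1}T_1-\sum_j\big\{D_jT_j+\tfrac13\Delta\beta\,u_jH_3(T_j)\big\},
$$
restricted to the regions $\mathcal D$.

By uniform square integrability, we may truncate this variable. For bounded variables, the $L^2$ norm of a conditional expectation is continuous in total variation. We may therefore compute under the reference law.

Under that law, the midpoint of the interval in group 2 is asymptotically uniform and independent of the standardized variables, in total variation. The reports then reveal the $T_j$ only through the standard normal variable $T=\alpha_0G+\sum_j\alpha_jT_j$. Here $\alpha_0G$ is the standardized random effect, and the $\alpha_j$ are evaluated at the reported scales. Since $E(T_j\mid T)=\alpha_jT$ and $E\{H_3(T_j)\mid T\}=\alpha_j^3H_3(T)$, the limiting information can be made arbitrarily close to
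$$
\mathcal J=\frac1J\,E\Big[\Big(e^{-x}-\sum_j\alpha_jD_j\Big)^2+\frac23\Big(\Delta\beta\sum_j\alpha_j^3u_j\Big)^2\Big]. \tag{S14}
$$

We now use the local asymptotic minimax theorem [18, Theorem 3.11.5]. It states that, in a locally asymptotically normal sequence with information $\mathcal J$, all estimators $\hat h$ satisfy
$$
\sup_{\mathsf H\text{ finite}}\ \liminf_n\ \max_{h\in\mathsf H}E_h\ell(\hat h-h)\ge E\ell(G/\sqrt{\mathcal J}).
$$
Zero information is covered by adding an independent normal observation with arbitrarily small information. A mixture risk is at most the maximum risk, and $\mathcal I/(NnJ)\to1$. Hence $\liminf_n\mathcal R_{n,K}\ge E\ell(G/\sqrt{\mathcal J})$ whenever $K$ is large enough for the chosen bumps.

**Choice of the submodel.** It remains to evaluate (S14) in four cases.

1. *Factor 1.* Take $\tau=0$ and $u_j=0$. For two groups, place $\pi_2$ far to the left of $\pi_1$. The information of the individual data is then arbitrarily close to $Ee^{-2x_1}/J$, and so to 1. This gives the bound for IPD for every $N$, and therefore for the reports.

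2. *Factor $5/2$.* For one group and $\tau=0$, take $\pi\propto e^{2x}\chi(x/Q)$ and $u=3e^{-x}/(5\Delta\beta)$. Then
$$
D_1=\tfrac35e^{-x}\Big\{1-\frac{\Delta\rho}{Q\,\Delta\beta}\,\frac{\chi'}{\chi}(x/Q)\Big\}.
$$
As $Q\to\infty$, we get $\mathcal J\to(2/5)^2+\frac23(3/5)^2=2/5$. The random effects model contains $\tau=0$. For two groups, take $u_2=0$ and move $\pi_2$ to the left, so that $\alpha_1\to1$. The bound thus holds in every design.

3. *Factor $\infty$.* If $\gamma\ne-1$, then $\Delta\mu=\Delta\beta+2\Delta\rho\ne0$ by (S6). For one group, take $\tau=\varepsilon$. For two groups, take $\tau=0$ and $\pi_2$ supported on $(0,1)$. Let $\pi_1\propto\chi(2+x_1/Q)$, $u_1=e^{-x_1}/\Delta\mu$ and $u_2=0$. Then
$$
\alpha_1D_1=e^{-x}\Big(1-\frac{\Delta\rho}{\Delta\mu}\,\frac{\pi_1'}{\pi_1}\Big),\qquad \alpha_1^3u_1=\frac{\alpha_1^2e^{-x}}{\Delta\mu},\qquad \alpha_1\le e^{-Q}.
$$
Hence $\mathcal J=O(Q^{-2})$.

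4. *Two groups, log transformation, fixed $K$.* Here $\Delta\rho=0$, so $D_j=\Delta\beta\,u_j$. Take $\tau=0$, and fix bumps $\pi_1,\pi_2$ with disjoint closed supports. Since $\alpha_1^2\ne\alpha_2^2$ there, the equations
$$
\Delta\beta\sum_j\alpha_ju_j=e^{-x},\qquad \sum_j\alpha_j^3u_j=0
$$
have a continuous solution. Approximating it uniformly by polynomials makes $\mathcal J$ arbitrarily small, without changing $K$.

These lower bounds match Proposition 2, which completes the proof. ∎
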